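\documentclass[nopreprintline,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{asp}{Assumption}
\newtheorem{lema}{Lemma}
\newtheorem{thom}{Theorem}
\theoremstyle{definition}
\newtheorem{rek}{Remark}
\newtheorem{examp}{Example}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\Per}{\mathit{Per}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\per}{\mathit{per}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Vlb}{V_{\mathit{lb}}}
\newcommand{\Vub}{V_{\mathit{ub}}}
\newcommand{\Kub}{K_{\mathit{ub}}}
\newcommand{\startpara}[1]{\par\vskip5pt\noindent\textbf{#1.}}

\begin{document}
\begin{frontmatter}

\title{A Short Correctness Proof for Point-Based Value Iteration
in POMDPs with Neural Perception}
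\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controllers that act on the output of a neural classifier can be modelled as
neuro-symbolic partially observable Markov decision processes (NS-POMDPs).
Yan, Santos, Norman, Parker and Kwiatkowska gave an algorithm for these
continuous-state models, NS-HSVI, and showed that it stops with
$\varepsilon$-tight bounds on the optimal discounted reward and an
$\varepsilon$-optimal strategy. Their argument first develops the structure of
the value function and then appeals to the general theory of heuristic search
value iteration.

We prove the theorem from the definitions, using three short lemmas and a
pigeonhole argument. The proof needs no Bellman optimality equation, no
fixed-point theorem, no representation theorem for the value function and no
uniform improvability of the upper bound. It bounds the number of iterations
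explicitly, and the other two theorems of Yan {\em et al} follow in a few lines.
We also correct a sign in the printed algorithm and state two conditions on its
initialisation that the original proof uses. Examples show that none of these
three points can be omitted.
\end{abstract}

\begin{keyword}
Neuro-symbolic systems \sep continuous-state POMDPs \sep
heuristic search value iteration \sep termination
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many autonomous systems see a continuous environment only through the labels
produced by a neural network. When their controllers are synthesised
automatically, confidence in a controller rests on the correctness proof of the
synthesis algorithm, so that proof should be easy to check in full.

Yan {\em et al}~\cite{Yan} model such systems as \emph{neuro-symbolic POMDPs}
(NS-POMDPs) and solve them with NS-HSVI, an adaptation of heuristic search value
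iteration (HSVI)~\cite{SS04}. Their main result, \cite[Theorem~3]{Yan}, states
that NS-HSVI terminates, that its two bounds enclose the optimal value to within
$\varepsilon$, and that the lookahead strategy of the lower bound is
$\varepsilon$-optimal. The proof has several layers. The Bellman equation is
imported from~\cite{Porta}. A closure theorem and Banach's theorem then represent
the value function by piecewise constant $\alpha$-functions. This representation
gives convexity and continuity, which in turn justify the upper bound. Finally,
termination and the guarantee for the strategy are obtained from Smith's
thesis~\cite{Smith}.

In this paper, we give a direct proof. An observation is a function of the state,
so a belief update just conditions the law of the next state on one cell of a
finite partition. Consequently, on a function of the state, the backup over
beliefs equals the ordinary backup over states. We apply this identity twice: to
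the payoff of a single strategy, and to a function patched together, cell by
cell, from the stored $\alpha$-functions. We obtain $V^\star\le TV^\star$ and
$\Vlb\le T\Vlb$, where $T$ is the Bellman operator, $V^\star$ the value function
and $\Vlb$ the lower bound. These one-sided inequalities suffice for soundness.
Termination holds because no three iterations can end with the same belief, depth
and action.

\startpara{Contributions}
Our results are the following.
\begin{enumerate}
\item We give a self-contained proof of the NS-HSVI theorem
(Theorem~\ref{thm:hsvi}) for arbitrary initial beliefs and arbitrary
tie-breaking, with a bound on the number of iterations. It relies only on
Lemmas~\ref{lem:step}, \ref{lem:lb} and~\ref{lem:ub}.
\item We recover \cite[Theorems~1 and~2]{Yan}, under the same numbers, as
by-products. The main proof uses neither.
\item We make explicit three conventions on which the proof in~\cite{Yan} relies,
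one of them the correction of a sign, and show that the theorem is false if any
one is dropped.
\end{enumerate}

\startpara{Structure of the paper}
Sections~\ref{sec:background} and~\ref{sec:model} fix the notation and the model.
Section~\ref{sec:vi} treats the Bellman operator, and Section~\ref{sec:hsvi}
states the algorithm and proves the main theorem. Section~\ref{sec:examples}
contains the three examples, Section~\ref{sec:related} credits earlier ideas and
Section~\ref{sec:conclusions} concludes. The remaining proofs are in the Appendix.

\section{Background}\label{sec:background}

\startpara{Notation}
We write $\mathbb{P}(X)$ for the probability measures on a Borel space $X$ and
$\mathbb{F}(X)$ for the bounded real functions on a set $X$. Subsets of, and
functions on, a state space are always Borel. A \emph{finite connected partition}
(FCP) is a partition into finitely many connected sets, called \emph{regions}. A
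function is \emph{piecewise constant} (PWC) if it is constant on each region of
some FCP.

\startpara{POMDPs}
A POMDP has a Borel state space $S$, a finite set of actions $\Act$ and a finite
set of observations $\cO$. The space $S$ is partitioned into \emph{cells} $S_o$,
$o\in\cO$. In a state $s\in S_o$ the agent observes $o$ and picks an action $a$
from a nonempty set $\Delta(o)\subseteq\Act$. It receives the reward $R_a(s)$,
where $R_a\in\mathbb{F}(S)$, and the next state is drawn from a Borel kernel
$\delta(s,a)$. A \emph{strategy} $\sigma$ assigns to each history
$o_0a_0\cdots o_k$ a distribution on $\Delta(o_k)$.

\startpara{Beliefs}
A \emph{belief} is a measure $b\in\mathbb{P}(S)$ concentrated on one cell. Let
$S_B$ be the set of beliefs and $\Delta(b)$ the actions available in the cell of
$b$. For $a\in\Delta(b)$, the next state has law
$\nu=\int\delta(s,a)\,b(\mathrm{d}s)$. Put $P(o\mid b,a)=\nu(S_o)$ and, when this
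is positive, define the \emph{successor} $b^{a,o}=\nu(\,\cdot\mid S_o)$. Sums and
maxima involving $b^{a,o}$ range over these $o$ only. The law of total
probability reads
\begin{equation}\label{eq:total}
\textstyle \nu=\sum_o P(o\mid b,a)\,b^{a,o}.
\end{equation}
We regard each $f\in\mathbb{F}(S)$ as a function of beliefs too, by setting
$f(b)=\int f\,\mathrm{d}b$.

\startpara{Objectives and values}
Fix $\beta\in(0,1)$ and let $Y=\sum_{k\ge0}\beta^kR_{a_k}(s_k)$ be the discounted
reward of a play. It lies between
\[
L=\inf\nolimits_{s,a}R_a(s)/(1-\beta)
\quad\text{and}\quad
U=\sup\nolimits_{s,a}R_a(s)/(1-\beta).
\]
The \emph{payoff} of $\sigma$ is the function $J_\sigma:S\to[L,U]$ given by
$J_\sigma(s)=\mathbb{E}^\sigma_s[Y]$, so that
$J_\sigma(b)=\mathbb{E}^\sigma_b[Y]$. The \emph{value function} is
$V^\star(b)=\sup_\sigma J_\sigma(b)$.

\section{Neuro-Symbolic POMDPs}\label{sec:model}

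We recall the model of~\cite{Yan}.

\begin{defi}[NS-POMDP]
An NS-POMDP is specified by a finite set of agent states $S_A=\Loc\times\Per$, a
closed set of environment states $S_E\subseteq\mathbb{R}^e$, available actions
$\Delta(s_A)\subseteq\Act$ for $s_A\in S_A$, a PWC perception function
$\obs_A:\Loc\times S_E\to\Per$, a kernel
$\delta_A:S_A\times\Act\to\mathbb{P}(\Loc)$ and a finitely branching kernel
$\delta_E:S_E\times\Act\to\mathbb{P}(S_E)$.
\end{defi}

\startpara{NS-POMDP semantics}
These data define a POMDP with state space
\[
S=\{((\loc,\per),s_E)\in S_A\times S_E \mid \per=\obs_A(\loc,s_E)\},
\]
in which the agent state is observed, so $\cO=S_A$. From $(s_A,s_E)$, action $a$
draws $\loc'$ from $\delta_A(s_A,a)$ and, independently, $s_E'$ from
$\delta_E(s_E,a)$. The new percept is $\obs_A(\loc',s_E')$. A belief written
$(s_A,b_E)$ in~\cite{Yan} is, for us, the measure $b_E$ placed on the cell of
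$s_A$.

Since $\obs_A$ is PWC, $S$ has finitely many connected components. Each lies in
one cell, as $S_A$ is discrete, and every FCP of $S$ refines them. The components
therefore form the smallest FCP that respects observations, which is the
\emph{perception FCP} $\Phi_P$ of~\cite{Yan}.

\section{Value Iteration}\label{sec:vi}

This section derives the facts about backups that the main proof needs, and then
records what they imply for exact value iteration.

\subsection{Value Functions}

\begin{defi}[Bellman operator]
For $V\in\mathbb{F}(S_B)$, $b\in S_B$ and $a\in\Delta(b)$, let
\[
Q_aV(b)=R_a(b)+\beta\sum_oP(o\mid b,a)\,V(b^{a,o}),
\qquad TV(b)=\max_{a\in\Delta(b)}Q_aV(b).
\]
A \emph{one-step lookahead strategy} from $V$ tracks the belief, starting from a
given initial one, and at each belief $b$ plays a fixed action attaining $TV(b)$.
\end{defi}

Subtracting two backups gives
\begin{equation}\label{eq:diff}
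\textstyle Q_aV(b)-Q_aW(b)=\beta\sum_oP(o\mid b,a)\,(V-W)(b^{a,o}),
\end{equation}
so $Q_a$ and $T$ are monotone. For $f\in\mathbb{F}(S)$, define the backup over
states by $B_af(s)=R_a(s)+\beta\int f\,\mathrm{d}\delta(s,a)$ if $a$ is available
in $s$, and $B_af(s)=L$ otherwise. Integrating $f$ against \eqref{eq:total} yields
the identity on which the paper rests:
\begin{equation}\label{eq:key}
Q_af(b)=(B_af)(b)\qquad\text{for all } b\in S_B,\ a\in\Delta(b).
\end{equation}
Applied to payoffs, it gives the first lemma.

\begin{lema}[One-step bounds]\label{lem:step}
\textup{(a)} $V^\star\le TV^\star$.
\textup{(b)} If $V\in\mathbb{F}(S_B)$ satisfies $V\le TV$, and $\hat\sigma$ is a
one-step lookahead strategy from $V$ started at $b$, then
$V(b)\le\mathbb{E}^{\hat\sigma}_b[Y]$.
\end{lema}

For beliefs $b,b'$ in the same cell, let $K(b,b')=\frac12(U-L)\|b-b'\|$, where
$\|b-b'\|$ is the total mass of $|b-b'|$ (for densities, the $L^1$ distance).
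Since $J_\sigma$ takes values in $[L,U]$, every strategy satisfies
\begin{equation}\label{eq:lip}
\textstyle J_\sigma(b)-J_\sigma(b')
=\int\bigl(J_\sigma-\frac{U+L}{2}\bigr)\,\mathrm{d}(b-b')\le K(b,b').
\end{equation}

\subsection{Patches}

For a finite nonempty $\Gamma\subseteq\mathbb{F}(S)$, put
$V^\Gamma(b)=\max_{\alpha\in\Gamma}\alpha(b)$.

\begin{defi}[Patch]
A \emph{patch} of $\Gamma$ is a function $f$ that agrees on each cell with some
member of $\Gamma$. It is \emph{tight} at $(b,a)$ if
$f(b^{a,o})=V^\Gamma(b^{a,o})$ for every successor $b^{a,o}$.
\end{defi}

A belief lives in one cell, so $f\le V^\Gamma$ for every patch $f$. The successors
$b^{a,o}$ live in different cells, so a tight patch exists. By \eqref{eq:key},
\begin{equation}\label{eq:patch}
(B_af)(b)\le Q_aV^\Gamma(b),\quad
\text{with equality if $f$ is tight at $(b,a)$.}
\end{equation}

\subsection{PWC Representations, Convexity and Continuity}

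The proof of Theorem~\ref{thm:hsvi} does not depend on this subsection. Finite
representability comes from the following part of \cite[Assumption~1]{Yan},
stated as in the text accompanying that assumption.

\begin{asp}[Transitions and rewards]\label{asp:pwc}
For every FCP $\Phi'$ of $S$ there is an FCP $\Phi$ of $S$ such that, on each
region of $\Phi$, the functions $R_a$ and $s\mapsto\delta(s,a)(\phi')$ are
constant for all available $a$ and all $\phi'\in\Phi'$.
\end{asp}

\begin{lema}[PWC operations]\label{lem:pwc}
A function that agrees on each region of $\Phi_P$ with some PWC function is PWC.
Under Assumption~\ref{asp:pwc}, if $f$ is PWC then so is $B_af$.
\end{lema}

Following~\cite{Yan}, we call $V^\Gamma$ \emph{P-PWLC} if all members of $\Gamma$
are PWC.

\begin{thom}[P-PWLC closure and convergence]\label{thm:closure}
Under Assumption~\ref{asp:pwc}, if $V$ is P-PWLC, then so are $TV,T^2V,\dots$,
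and this sequence converges uniformly to $V^\star$.
\end{thom}

\begin{thom}[Convexity and continuity]\label{thm:convex}
On the beliefs of any one cell, $V^\star$ is convex and satisfies
$|V^\star(b)-V^\star(b')|\le K(b,b')$.
\end{thom}

\section{Heuristic Search Value Iteration}\label{sec:hsvi}

We now describe the bounds, updates and search of~\cite{Yan} in the notation
above, and prove the main theorem. All ties may be broken arbitrarily.

\subsection{Lower and Upper Bound Representations}

\startpara{Bound functions}
The lower bound is $\Vlb=V^\Gamma$ for a finite set $\Gamma$ of
\emph{$\alpha$-functions} on $S$. The upper bound is determined by a finite set
$\Upsilon$ of belief-value points $(b_i,y_i)$:
\begin{equation}\label{eq:ub}
\textstyle \Vub(b)=\inf_\lambda\bigl\{\sum_i\lambda_iy_i
+\Kub\bigl(b,\sum_i\lambda_ib_i\bigr)\bigr\}.
\end{equation}
Here $\lambda$ ranges over probability vectors on the points whose belief lies in
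the cell of $b$, and $\Kub$ is any function with $\Kub\ge K$ and $\Kub(b,b)=0$.
The \emph{gap} is $g=\Vub-\Vlb$, always evaluated with the current $\Gamma$ and
$\Upsilon$.

\startpara{Bound initialisation}
At the start, $\Gamma$ consists of one constant $c\ge L$, and $y_i=U$ for every
point of $\Upsilon$. We require the following.
\begin{itemize}
\item[(C1)] The initial lower bound satisfies $c\le Tc$.
\item[(C2)] The initial upper bound is bounded.
\end{itemize}
The proof in~\cite{Yan} uses both. Condition (C1) always holds for $c=L$. The
constant chosen in~\cite{Yan} is $R_{\mathit{LB}}=\max_a\inf_sR_a(s)/(1-\beta)$,
the amount guaranteed by playing a maximising action forever. It satisfies (C1)
provided that doing so is a strategy, i.e., that this action is available
everywhere. Condition (C2) is contained in the requirement
$\Vub\in\mathbb{F}(S_B)$ of~\cite{Yan}. It holds if $\Kub$ is bounded and every
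nonempty cell carries an initial point; see also Remark~\ref{rek:cap}.

\subsection{Point-Based Updates}

Algorithm~\ref{alg:update} is \cite[Algorithm~1]{Yan}. There, a maximising
$\alpha$-function is selected for each possible observation and an arbitrary one
for each of the others. This is the choice of a tight patch $f$, and the sum of
the reward and the backup values over all observations is $B_af$. Under
Assumption~\ref{asp:pwc}, Lemma~\ref{lem:pwc} shows that every $\alpha^\star$ is
PWC.

\begin{algorithm}[ht]
\caption{Point-based $\mathit{Update}(b)$}\label{alg:update}
\begin{algorithmic}[1]
\State $a\gets\argmax_{a\in\Delta(b)}Q_a\Vlb(b)$
\State $f\gets$ a patch of $\Gamma$ that is tight at $(b,a)$
\State $M\gets$ the union of the regions $\phi\in\Phi_P$ with $b(\phi)>0$
\State $\alpha^\star\gets B_af$ on $M$, and $L$ outside $M$
\State $\Gamma\gets\Gamma\cup\{\alpha^\star\}$
\State $\Upsilon\gets\Upsilon\cup\{(b,T\Vub(b))\}$
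\end{algorithmic}
\end{algorithm}

In the next two lemmas, primes denote the bounds just after $\mathit{Update}(b)$.

\begin{lema}[Lower bound]\label{lem:lb}
At all times $\Vlb\le T\Vlb$. Moreover, $\Vlb'\ge\Vlb$ and
$\Vlb'(b)\ge T\Vlb(b)$.
\end{lema}

\begin{lema}[Upper bound]\label{lem:ub}
At all times $V^\star\le\Vub$. Moreover, $\Vub'\le\Vub$ and
$\Vub'(b)\le T\Vub(b)$.
\end{lema}

\subsection{NS-HSVI Algorithm}

Algorithm~\ref{alg:hsvi} is \cite[Algorithm~3]{Yan}, for an initial belief
$b^{\mathit{init}}$ and a precision $\varepsilon>0$, with one correction.
\begin{itemize}
\item[(C3)] The score in line~\ref{line:obs} uses $\varepsilon\beta^{-(t+1)}$.
\end{itemize}
This matches the test in line~\ref{line:test} and the heuristic of~\cite{SS04}
that is being adopted. The exponent is printed without its minus sign
in~\cite{Yan}.

\begin{algorithm}[ht]
\caption{NS-HSVI}\label{alg:hsvi}
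\begin{algorithmic}[1]
\State Initialise $\Gamma$ and $\Upsilon$
\While{$g(b^{\mathit{init}})>\varepsilon$} $\mathit{Explore}(b^{\mathit{init}},0)$
\EndWhile
\Function{$\mathit{Explore}$}{$b,t$}
\State \textbf{if} $g(b)\le\varepsilon\beta^{-t}$ \textbf{then return}
  \label{line:test}
\State $\hat a\gets\argmax_{a\in\Delta(b)}Q_a\Vub(b)$ \label{line:act}
\State $\mathit{Update}(b)$ \label{line:update}
\State $\hat o\gets\argmax_oP(o\mid b,\hat a)
  \bigl(g(b^{\hat a,o})-\varepsilon\beta^{-(t+1)}\bigr)$ \label{line:obs}
\State $\mathit{Explore}(b^{\hat a,\hat o},t+1)$
\State $\mathit{Update}(b)$
\EndFunction
\end{algorithmic}
\end{algorithm}

A \emph{trial} is one iteration of the while loop. Let $G$ be the supremum of the
initial gap, which is finite by (C2). Let $h\ge0$ be the least integer with
$\beta^hG\le\varepsilon$, and put $N=|\Act|\sum_{t=0}^{h-1}(|\Act||\cO|)^t$.

\begin{thom}[NS-HSVI]\label{thm:hsvi}
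Algorithm~\ref{alg:hsvi}, initialised as above, stops after at most $2N$ trials.
At that point:
\begin{enumerate}
\item $\Vub(b^{\mathit{init}})-\Vlb(b^{\mathit{init}})\le\varepsilon$;
\item $\Vlb(b^{\mathit{init}})\le V^\star(b^{\mathit{init}})
  \le\Vub(b^{\mathit{init}})$;
\item $V^\star(b^{\mathit{init}})-\mathbb{E}^{\hat\sigma}_{b^{\mathit{init}}}[Y]
  \le\varepsilon$ for every one-step lookahead strategy $\hat\sigma$ from $\Vlb$.
\end{enumerate}
\end{thom}

\begin{proof}
Call $(b,t)$ \emph{finished} if $g(b)\le\varepsilon\beta^{-t}$. The gap never
increases, by Lemmas~\ref{lem:lb} and~\ref{lem:ub}, so a finished pair stays
finished. All pairs $(b,h)$ are finished from the start, so every trial returns.
Label a trial by the triple $(b,t,\hat a)$ of its deepest call that gets past
line~\ref{line:test}. Here $t<h$, and $b$ is reached from $b^{\mathit{init}}$ by
$t$ actions and observations, so there are at most $N$ labels. We show that no
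label $(b,t,a)$ occurs three times.

In the first trial with this label, the successor of $b$ selected in
line~\ref{line:obs} is finished at depth $t+1$. The largest score is therefore at
most $0$, and all pairs $(b^{a,o},t+1)$ are finished from then on. When a second
such trial selects $a$ at $(b,t)$ in line~\ref{line:act}, \eqref{eq:diff} gives
\[
T\Vub(b)-T\Vlb(b)\le Q_a\Vub(b)-Q_a\Vlb(b)
\le\beta\cdot\varepsilon\beta^{-(t+1)}=\varepsilon\beta^{-t}.
\]
By Lemmas~\ref{lem:lb} and~\ref{lem:ub}, the update in line~\ref{line:update} now
finishes $(b,t)$, which rules out a third trial. Hence there are at most $2N$
trials.

Item~1 is the exit condition of the loop. Items~2 and~3 follow from it and the
chain
\[
\Vlb(b^{\mathit{init}})\le\mathbb{E}^{\hat\sigma}_{b^{\mathit{init}}}[Y]
\le V^\star(b^{\mathit{init}})\le\Vub(b^{\mathit{init}}),
\]
whose inequalities hold, in order, by Lemmas~\ref{lem:lb} and~\ref{lem:step}(b),
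by the definition of $V^\star$, and by Lemma~\ref{lem:ub}.
\end{proof}

\begin{rek}\label{rek:cap}
Condition (C2) can be enforced for every $\Kub$ and every initial sample by
replacing \eqref{eq:ub} with its minimum with $U$, where
$\inf\varnothing=+\infty$. Since $V^\star\le U$, the proofs of
Lemma~\ref{lem:ub} and Theorem~\ref{thm:hsvi} are unchanged.
\end{rek}

\section{Examples}\label{sec:examples}

The following examples show that Theorem~\ref{thm:hsvi} fails if any one of
(C1)--(C3) is dropped. Each is an NS-POMDP satisfying Assumption~\ref{asp:pwc},
initialised with $c=R_{\mathit{LB}}$. Unless stated otherwise, $\Kub=K$ and every
cell carries an initial point.

\begin{examp}[Without (C1)]
Take one state, an available action with reward $0$ and an unavailable action
with reward $1$. Then $R_{\mathit{LB}}=1/(1-\beta)$ while $V^\star=0$, so item~2
fails. \hfill$\blacksquare$
\end{examp}

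\begin{examp}[Without (C2)]
For a belief $b$ consisting of $n_b$ particles, \cite{Yan} proposes
\[
\Kub(b,b')=(U-L)\,n_b\max\nolimits_{x:\,b(\{x\})>0}|b(\{x\})-b'(\{x\})|,
\]
which is unbounded. Take one agent state, one action and $S_E=[0,1]$, where $x$
moves to $x/2$ with probability $0.9$ and to $(x+1)/2$ otherwise. Let $\beta=2/3$
and $\varepsilon=1/2$. The reward is $1/3$ at $0$ and zero elsewhere, so $L=c=0$
and $U=1$. Start at the point mass at $1/2$, with
$\Upsilon=\{(b^{\mathit{init}},1)\}$; the gap there is $1$.

The belief at depth $t$ is supported on the $2^t$ odd multiples of $2^{-t-1}$,
and its largest weight is $0.9^t$. The state $0$ is never reached, so
$\Vlb=V^\star=0$ at these beliefs. When the first trial enters depth $t\ge1$, all
stored values are nonnegative and all stored beliefs have supports disjoint from
the current one. The gap is thus at least $1.8^t>\varepsilon\beta^{-t}$, and the
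trial never returns. Remark~\ref{rek:cap} repairs this. \hfill$\blacksquare$
\end{examp}

\begin{examp}[Without (C3)]
Take one action and three fully observed states $x,y,z$. The initial state $x$
has reward $1/2$ and moves to $y$ with probability $0.9$ and to $z$ otherwise.
The states $y$ and $z$ are absorbing, with reward $0$. Let $\beta=1/2$ and
$\varepsilon=1/8$, so that $L=c=0$ and $U=1$, and use $\varepsilon\beta^{t+1}$ in
line~\ref{line:obs}.

The first trial updates $y$ twice and leaves $g(y)=1/4$, $g(z)=1$ and
$g(x)=13/80>\varepsilon$. At $x$, the scores of $y$ and $z$ are now $27/160$ and
$15/160$. Every later trial therefore selects $y$, finds $(y,1)$ finished and
changes neither bound. \hfill$\blacksquare$
\end{examp}

\section{Related work}\label{sec:related}

The model, the algorithm and the three theorems are due to Yan {\em et
al}~\cite{Yan}, who give no bound on the number of trials. They extend the
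approach to one-sided games in~\cite{YanGames}. The $\alpha$-vector backup goes
back to Smallwood and Sondik~\cite{SmallwoodSondik} and its continuous-state form
to Porta {\em et al}~\cite{Porta}; a patch is a way of writing this backup as a
single backup over states. Dynamic programming with PWC functions appears
in~\cite{Feng}. Viewing the belief update as conditioning on a cell is standard,
and is developed systematically in~\cite{Partition}.

The closest argument is that of Smith and Simmons for finite
POMDPs~\cite{SS04}, elaborated in the thesis~\cite{Smith} on which~\cite{Yan}
relies. From the outline in~\cite{SS04} we take the invariant $\Vlb\le T\Vlb$ and
the idea of counting finished nodes, and our bound has the same form as theirs.
That outline maintains \emph{uniform improvability} for both bounds, which for
the upper bound means $T\Vub\le\Vub$. We never need this inequality, and so need
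not establish it for \eqref{eq:ub} with a general $\Kub$. In~\cite{SS04}, the
action and the observation are chosen using the same bounds, whereas NS-HSVI
performs an update between the two choices. Including the action in the label of
a trial deals with this difference.

Lemma~\ref{lem:step} uses the classical arguments of discounted dynamic
programming~\cite{Blackwell}; guarantees of this kind for greedy strategies also
underlie bounded real-time dynamic programming~\cite{BRTDP}. Deriving convexity
and a Lipschitz bound from the payoffs of individual strategies is also well
known, and is done for finite one-sided games by Hor\'ak {\em et
al}~\cite{Horak}. Their analysis of HSVI goes on to establish the Bellman
equation, and proves termination by a packing argument for Lipschitz continuous
bounds. Neither step is needed here. Thus the techniques we use are known, and
our contribution is to show how few of them the theorem requires.

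\section{Conclusions}\label{sec:conclusions}

We have proved the correctness of NS-HSVI directly from the law of total
probability, two invariants and a pigeonhole argument. The piecewise constant
structure of an NS-POMDP keeps the $\alpha$-functions finitely representable, but
plays no part in soundness or termination. Indeed, the proof of
Theorem~\ref{thm:hsvi} applies to every POMDP of Section~\ref{sec:background},
with $M$ any subset of the current cell such that $b(M)=1$. The bound on the
number of trials is exponential in $h$, and it would be interesting to know when
the geometry of the perception function permits a better one.

\appendix

\section{Proofs from Section~\ref{sec:vi}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $b$ be a belief in the cell $S_{o_0}$ and $\sigma$ a strategy. For
$a\in\Delta(b)$, let $\sigma_a$ be the continuation strategy, given on histories
$w$ by $\sigma_a(w)=\sigma(o_0aw)$. Conditioning on the first action and the next
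state shows that $J_\sigma=\sum_a\sigma(o_0)(a)\,B_aJ_{\sigma_a}$ on $S_{o_0}$.
Integrating against $b$ and using \eqref{eq:key}, we get
\begin{equation}\label{eq:first}
\textstyle J_\sigma(b)=\sum_a\sigma(o_0)(a)\,Q_aJ_{\sigma_a}(b).
\end{equation}

(a) Since $J_{\sigma_a}\le V^\star$, the right-hand side of \eqref{eq:first} is
at most $TV^\star(b)$. Take the supremum over $\sigma$.

(b) For each belief $b$, let $W(b)$ be the expected reward of the lookahead
strategy started at $b$. After its first action $a$ and the next observation $o$,
this strategy behaves as the lookahead strategy started at $b^{a,o}$. Hence
\eqref{eq:first} reads $W(b)=Q_aW(b)$. Since $V(b)\le TV(b)=Q_aV(b)$,
\eqref{eq:diff} gives $(V-W)(b)\le\beta\sup(V-W)$ for every $b$. The supremum is
finite and $\beta<1$, so $V\le W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pwc}]
An FCP of $S$ restricts to an FCP of each connected component, and FCPs of the
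components combine into an FCP of $S$. This gives the first claim. If $f$ takes
the value $f_{\phi'}$ on each region $\phi'$ of an FCP $\Phi'$, then
$B_af(s)=R_a(s)+\beta\sum_{\phi'}\delta(s,a)(\phi')f_{\phi'}$ on the cells where
$a$ is available, and $B_af=L$ on the others. So $B_af$ is constant on each
region of the FCP $\Phi$ from Assumption~\ref{asp:pwc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
Let $V=V^\Gamma$ be P-PWLC. Let $\Gamma'$ consist of the functions that agree on
each cell $S_o$ with some $B_af$, where $a\in\Delta(o)$ and $f$ is a patch of
$\Gamma$. This set is finite, its members are PWC by Lemma~\ref{lem:pwc}, and
$TV=V^{\Gamma'}$ by \eqref{eq:patch}.

Lemma~\ref{lem:step}(a) and monotonicity give $TV^\star\le T(TV^\star)$, so
Lemma~\ref{lem:step}(b) gives $TV^\star\le V^\star$. Thus $TV^\star=V^\star$, and
\eqref{eq:diff} yields $\sup|T^tV-V^\star|\le\beta^t\sup|V-V^\star|$.
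\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
On the beliefs of one cell, $V^\star$ is the supremum of the affine functions
$J_\sigma$, each of which satisfies \eqref{eq:lip}, and $K$ is symmetric.
\end{proof}

\section{Proofs from Section~\ref{sec:hsvi}}

\begin{proof}[Proof of Lemma~\ref{lem:lb}]
We show by induction on the updates that $\Vlb\le T\Vlb$ and that $\alpha\ge L$
for all $\alpha\in\Gamma$. Initially this holds by (C1) and $c\ge L$. In an
update at $b$ we have $f\ge L$, hence $B_af\ge(1-\beta)L+\beta L=L$, and so
$L\le\alpha^\star\le B_af$. For a belief $b'$ in the cell of $b$,
\eqref{eq:patch} gives
\[
\alpha^\star(b')\le(B_af)(b')\le Q_a\Vlb(b')\le T\Vlb(b').
\]
At $b'=b$ all three are equalities, because $b(M)=1$, $f$ is tight and $a$ is
maximising. Thus $\Vlb'(b)\ge T\Vlb(b)$. For $b'$ in any other cell,
$\alpha^\star(b')=L\le\Vlb(b')\le T\Vlb(b')$. Since
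$\Vlb'=\max\{\Vlb,\alpha^\star\}$ and $T$ is monotone, we conclude that
$\Vlb\le\Vlb'\le T\Vlb\le T\Vlb'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ub}]
Suppose that $y_i\ge V^\star(b_i)$ for all points of $\Upsilon$, as is the case
initially. For any belief $b$, strategy $\sigma$ and vector $\lambda$ as in
\eqref{eq:ub}, put $\bar b=\sum_i\lambda_ib_i$. By \eqref{eq:lip},
\[
\textstyle J_\sigma(b)\le\sum_i\lambda_iJ_\sigma(b_i)+K(b,\bar b)
\le\sum_i\lambda_iy_i+\Kub(b,\bar b).
\]
Hence $V^\star\le\Vub$. An update at $b$ stores the value
$T\Vub(b)\ge TV^\star(b)\ge V^\star(b)$, by Lemma~\ref{lem:step}(a), so the
supposition is preserved. Finally, giving the new point weight $0$ in
\eqref{eq:ub} shows that $\Vub'\le\Vub$, and giving it weight $1$ shows that
$\Vub'(b)\le T\Vub(b)$.
\end{proof}

\end{document}
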